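# The Frequency Sweep in Robust $H_\infty$ Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a sampling theorem for the complex structured singular value $\mu$. For a plant of order $n$ and an uncertainty of size $N$, a grid of $O(n\varepsilon^{-1}\log 2N)$ frequencies determines the peak of $\mu$ within a factor $1+\varepsilon$. The grid uses no plant data other than the nominal poles, and its size does not depend on their damping. A larger finite grid serves uncertainties of every size at once. The order $n/\varepsilon$ is necessary, even for adaptive sweeps. In addition, we show that computing the exact peak of the convex upper bound on $\mu$ is NP-hard, already for second order plants. Finally, we extend the sampling theorem to bounded frequency ranges.

## Notation

$\mathbb T$ is the unit circle, $\hat{\mathbb C}$ is the Riemann sphere, and $j=\sqrt{-1}$. The spectral radius of $H$ is $\rho(H)$, and $\log^+x=\max(\log x,0)$. $G_\Omega(z,\zeta)$ is the Green function of a domain $\Omega$, with singularity $-\log|z-\zeta|$. The symbols $c,c_1,c_2,\dots$ denote positive absolute constants. The potential theory we use can be found in [1].

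## I. Introduction

We consider the problem of locating the worst-case frequency of an uncertain linear time invariant (LTI) system. Without uncertainty, You and Gattami [2] obtain this frequency, and the worst-case sinusoid, from a rank one solution of one semidefinite program. Their formulation extends to time varying uncertainty [3]. LTI uncertainty instead requires maximizing the structured singular value $\mu$ over frequency [4], and this is commonly done on a grid [5].

Grids can fail for real parameters, where robustness margins are discontinuous [6]. For complex uncertainty they are considered adequate in practice [7], but we know of no bound on the required number of points that is uniform in the plant. Existing rigorous methods treat frequency as one more uncertain parameter [8], or extend scaling certificates from points to intervals [9], [10].

For the ordinary $H_\infty$ norm, sampling bounds follow from Bernstein inequalities [11], [12]. That argument does not apply to $\mu$. The peak of $\mu$ does not bound the norm of the plant, and $\mu$ need not be Lipschitz in frequency.

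This paper shows that a short grid, fixed in advance, is nevertheless sufficient for every complex uncertainty structure. For each fixed uncertainty size $N\ge2$, the number of frequencies needed in the worst case is of exact order $n/\varepsilon$. The number also stays bounded as $N\to\infty$.

In addition, we show that the search over frequency is itself intractable at high accuracy. Computing $\mu$ at one frequency is known to be NP-hard [13], which is why it is replaced by a convex upper bound. We prove that maximizing this convex bound over frequency is NP-hard as well.

The proofs draw on several earlier ideas. Subharmonicity of $\mu$ is due to Boyd and Desoer [14]. Remez inequalities for potentials [15] bound the measure of the set where a subharmonic function is near its maximum, but they cannot show that this set meets a given finite grid. Lemma 3 supplies that step. The bound independent of $N$ uses a quantitative form of Dufresnoy's theorem [16], which we prove by a potential theoretic argument in the spirit of Eremenko and Sodin [17]. The hardness proof adapts a device of Pardalos and Vavasis [18] and Matsui [19].

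## II. Robust $H_\infty$ analysis on a finite grid

### A. Problem formulation

Let
$$M(z)=D+C(zI-A)^{-1}B,\qquad A\in\mathbb C^{n\times n},\quad n\ge1. \tag{1}$$
Let $\mathcal A=(a_1,\dots,a_n)$ list the eigenvalues of $A$ with multiplicity. We assume only that none lies on $\mathbb T$.

A *structure* is a complex linear space $\boldsymbol\Delta$ of matrices for which $M\Delta$ is square. Its *size* is the largest rank of an element. Full blocks, repeated scalars and repeated full blocks are all allowed. The structured singular value is
$$\mu(M)=\max\{\rho(M\Delta):\ \Delta\in\boldsymbol\Delta,\ \|\Delta\|\le1\}. \tag{2}$$
For Schur stable $A$, the loop is stable for all stable $\boldsymbol\Delta$-valued LTI perturbations of norm at most one exactly when $\mu(M(z))<1$ on $\mathbb T$ [4].

We seek a finite set $\Theta\subset\mathbb T$ such that
$$\max_{z\in\mathbb T}\mu(M(z))\le(1+\varepsilon)\max_{\zeta\in\Theta}\mu(M(\zeta)). \tag{3}$$

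### B. Main result

**Theorem 1.** *Let $\mathcal A$ be a list of $n$ points off $\mathbb T$, and let $0<\varepsilon\le1$.*

*(i) For each $N\ge1$ there is a set $\Theta$ with*
$$|\Theta|\le c\,\frac n\varepsilon\log 2N$$
*such that (3) holds for every system (1) with eigenvalues $\mathcal A$ and every structure of size at most $N$.*

*(ii) There is a set $\Theta$ with*
$$|\Theta|\le c\Big(n^2+\frac n\varepsilon\log\frac{2n}\varepsilon\Big)$$
*such that (3) holds for every such system and every structure, of any size.*

The grids are explicit, and they are chosen before $B$, $C$, $D$ and $\boldsymbol\Delta$. Any upper bound on $\mu$ computed on $\Theta$ therefore gives a certified bound at all frequencies.

We prove a slightly more general statement. Allow $\mathcal A\subset\hat{\mathbb C}\setminus\mathbb T$. Let $\mathcal R(\mathcal A)$ consist of the square rational matrices $H$, holomorphic off $\mathcal A$, such that for each $\lambda$ the poles in $z$ of
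$$f(z,\lambda)=\det(I-\lambda H(z))$$
have at most the multiplicities listed in $\mathcal A$. We have $M\Delta\in\mathcal R(\mathcal A)$, because
$$\det(zI-A)\det(I-\lambda M(z)\Delta)=\det\begin{bmatrix}zI-A&\lambda B\Delta\\ C&I-\lambda D\Delta\end{bmatrix}$$
is a polynomial of degree at most $n$ in $z$. By (2), it suffices to prove
$$\max_{\mathbb T}\rho(H)\le(1+\varepsilon)\max_\Theta\rho(H),\qquad H\in\mathcal R(\mathcal A), \tag{4}$$
where $H$ has rank at most $N$ in case (i).

We first specify how fine the grid must be. For $z$ in a component $\mathcal D$ of $\hat{\mathbb C}\setminus\mathbb T$, put
$$g(z)=\sum_{l=1}^nG_{\mathcal D}(z,a_l^{\mathcal D}),$$
where $a_l^{\mathcal D}$ is whichever of $a_l$ and $1/\bar a_l$ lies in $\mathcal D$. Put $g=0$ on $\mathbb T$.

Let $\delta>0$ and $0<\gamma\le1$. A finite set $\Theta\subset\mathbb T$ is a *$(\delta,\gamma)$-net* if, for every $t\in\mathbb T\setminus\Theta$, there are $\zeta\in\Theta$ and a domain $\Omega\subset\hat{\mathbb C}$ containing $t$ and $\zeta$, bounded by one or two disjoint circles, such that
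$$g\le\delta\ \text{ on }\overline\Omega,\qquad G_\Omega(t,\zeta)\ge\gamma. \tag{5}$$
In particular, $\overline\Omega$ contains no pole. Adding points to a net gives a net.

**Lemma 2 (Small nets).** *There is an absolute constant $\gamma_0\in(0,1]$ such that, for every $\mathcal A$ and $0<\delta\le1$, there is a $(\delta,\gamma_0)$-net with at most $c_1n/\delta$ points.*

The construction is Algorithm 1 below, and Appendix A verifies it.

The main idea is to follow all eigenvalues $\sigma_i(z)$ of $H(z)$ together. For real $x$, define
$$U_x(z)=\sum_i\log^+\big(e^x|\sigma_i(z)|\big)=\frac1{2\pi}\int_0^{2\pi}\log|f(z,e^{x+j\phi})|\,d\phi, \tag{6}$$
where the second equality is Jensen's formula. This function is continuous and subharmonic off $\mathcal A$. Let
$$u(x)=\max_{\mathbb T}U_x,\qquad L=\log\max_{\mathbb T}\rho(H).$$
The function $u$ is continuous and nondecreasing, and it is positive exactly for $x>-L$. The next lemma shows that a peak missed by the grid forces $u$ to grow exponentially.

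**Lemma 3 (Growth).** *Let $\Theta$ be a $(\delta,\gamma)$-net with $\tau:=6\delta/\gamma\le1$. Suppose that $H\in\mathcal R(\mathcal A)$, that $\rho(H)<1$ on $\Theta$, and that $L>0$. Then*
$$u(-L+k\tau)\ge(e^k-1)\delta\qquad\text{for all integers }0\le k\le L/\tau. \tag{7}$$

*Proof.* On each component $\mathcal D$ we have $e^{-g}=|b|$, where $b$ is a Blaschke product of $\mathcal D$ that cancels the poles of $f(\cdot,\lambda)$ there. By (6), $U_x-g$ is an average of the functions $\log|bf(\cdot,\lambda)|$, so it is subharmonic on $\mathcal D$. The maximum principle gives
$$U_x\le u(x)+g. \tag{8}$$

Put $y(x)=u(x)+\delta$, and fix $-L<x<x'\le0$. Choose $t\in\mathbb T$ with $U_x(t)=u(x)>0$. Since $U_x$ vanishes on $\Theta$, we have $t\notin\Theta$. Take $\zeta$ and $\Omega$ as in (5).

We first find a neighborhood of $\zeta$ on which $U_x$ vanishes. Let $\omega$ be the harmonic measure of $\Omega$ at $\zeta$, and define
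$$w(\lambda)=\int_{\partial\Omega}\log|f(z,\lambda)|\,d\omega(z)-\log|f(\zeta,\lambda)|.$$
Because $\rho(H(\zeta))<1$, the last term is harmonic near the closed unit disk. Hence $w$ is subharmonic there. The Poisson–Jensen formula in the variable $z$ gives
$$w(\lambda)=\sum_{z\in\Omega:\ f(z,\lambda)=0}G_\Omega(z,\zeta)\ \ge0, \tag{9}$$
with zeros counted by multiplicity.

By (6) and (8), the mean of $w$ on $|\lambda|=e^{x'}$ is $\int U_{x'}\,d\omega\le y(x')$. Since $w$ is nonnegative and subharmonic, the upper bound on the Poisson kernel yields
$$w(\lambda)\le X:=y(x')\coth\frac{x'-x}2,\qquad|\lambda|\le e^x.$$
If $z\in\Omega$ and $U_x(z)>0$, then $f(z,\lambda)=0$ for some $|\lambda|<e^x$, and (9) gives $G_\Omega(z,\zeta)\le X$. Thus $U_x=0$ wherever $G_\Omega(\cdot,\zeta)>X$. In particular, $G_\Omega(t,\zeta)\le X$.

We next compare the values at $\zeta$ and $t$. By (8), $V=y(x)-U_x$ is nonnegative on $\overline\Omega$, and it is superharmonic. For $X'>X$, it equals $y(x)$ on the set $\{G_\Omega(\cdot,\zeta)\ge X'\}$. On the rest of $\Omega$, the minimum principle gives $V\ge y(x)G_\Omega(\cdot,\zeta)/X'$. Now $V(t)=\delta$, so letting $X'\downarrow X$ gives $\delta\ge y(x)\gamma/X$. Equivalently,
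$$y(x')\ge\frac\gamma\delta\tanh\Big(\frac{x'-x}2\Big)\,y(x).$$
By continuity this also holds at $x=-L$.

Take $x'=x+\tau$. Concavity gives $\tanh(\tau/2)\ge\tau\tanh(1/2)$, so the factor multiplying $y(x)$ is at least $6\tanh(1/2)>e$. Iterating from $y(-L)=\delta$ proves (7). ∎

A bound on the rank allows $u$ to grow only linearly. This limits $L$.

**Proposition 4.** *Let $\Theta$ be a $(\delta,\gamma)$-net with $\delta\le\gamma/6$. If $H\in\mathcal R(\mathcal A)$ has rank at most $N$, then*
$$\max_{\mathbb T}\rho(H)\le(10N/\gamma)^{12\delta/\gamma}\max_\Theta\rho(H).$$

*Proof.* We may divide $H$ by any number larger than $\max_\Theta\rho(H)$. It is therefore enough to bound $L$ when $\rho(H)<1$ on $\Theta$ and $L>0$.

Let $k=\lfloor L/\tau\rfloor$. At most $N$ eigenvalues are nonzero, so $u(-L+k\tau)\le Nk\tau$. By (7),
$$ke^{k/2}\le e^k-1\le 6Nk/\gamma.$$
Hence $k\le2\log(6N/\gamma)$, which is also true when $k=0$. Since $6\sqrt e<10$,
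$$L<(k+1)\tau\le(12\delta/\gamma)\log(10N/\gamma).\qquad∎$$

For part (ii) we need a bound on $u$ that does not involve the rank. Its proof is in Appendix B.

**Lemma 5 (Rank-free bound).** *For every $\mathcal A$ there is a set $\Theta_0\subset\mathbb T$ of at most $n(6n+1)$ points with the following property. If $H\in\mathcal R(\mathcal A)$ and $\rho(H)<1$ on $\Theta_0$, then $u(x)\le c_2n^2/|x|$ for $-1\le x<0$.*

*Proof of Theorem 1.* For (i), apply Lemma 2 and Proposition 4 with
$$\delta=\frac{\gamma_0\log(1+\varepsilon)}{12\log(10N/\gamma_0)}.$$

For (ii), let $\delta\le\gamma_0/6$, and let $\Theta$ be the union of $\Theta_0$ and the net of Lemma 2. As before, assume that $\rho(H)<1$ on $\Theta$. If $L\ge\tau$, put $k=\lfloor L/\tau\rfloor-1$. Lemmas 3 and 5 give
$$(e^k-1)\delta\le u(-\tau)\le c_2n^2/\tau.$$
Since $L<(k+2)\tau$, we obtain $L\le c_3\delta\log(n/\delta)$. This bound also covers the case $L<\tau$. Choosing $\delta=c_4\varepsilon/\log(2n/\varepsilon)$ with $c_4$ small gives $L\le\log(1+\varepsilon)$, which is (4). ∎

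Proposition 4 also certifies grids chosen by other means.

**Corollary 6.** *Let $A$ be Schur stable, let the structure have size at most $N$, and let $0<\eta\le1/24$. Suppose that every $t\in\mathbb T$ has a point $\zeta\in\Theta$ with*
$$|t-\zeta|\le\frac1{16}\min_l|\zeta-a_l|,\qquad |t-\zeta|\sum_l\frac{1-|a_l|^2}{|\zeta-a_l|^2}\le\eta.$$
*Then (3) holds with $1+\varepsilon=(10N)^{48\eta}$.*

*Proof.* Here $g=|\log|b||$ with $b(z)=\prod_l(z-a_l)/(1-\bar a_lz)$, and
$$\frac{b'}b=\sum_l\frac{1-|a_l|^2}{(z-a_l)(1-\bar a_lz)}.$$
Let $\Omega$ be the disk of radius $e|t-\zeta|$ about $\zeta$, so that $G_\Omega(t,\zeta)=1$. On $\overline\Omega$, both factors in each denominator have modulus at least $(1-e/16)|\zeta-a_l|$. Hence $g\le e(1-e/16)^{-2}\eta\le4\eta$ there, and $\Theta$ is a $(4\eta,1)$-net. ∎

**Remark 1.** The uncertainty must be complex. For one real parameter and $M(z)=e^{j\phi}/z$, the real structured singular value is $1$ at $z=\pm e^{j\phi}$ and $0$ elsewhere on $\mathbb T$. No finite grid works for all $\phi$.

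### C. The number of frequencies that is necessary

The order $n/\varepsilon$ is already needed for two scalar blocks, which is the structure of the single loop robust performance problem.

**Theorem 7.** *Let $\boldsymbol\Delta$ be the diagonal $2\times2$ matrices. For every $n$ and every set $\Theta\subset\mathbb T$ of $K\ge2$ points, there is a system of order $n$, with all poles at the origin, such that*
$$\mu(M(\zeta))=1\ \text{ for all }\zeta\in\Theta,\qquad\max_{\mathbb T}\mu(M)\ge e^{\pi n/(2K)}.$$

*Proof.* After a rotation, $\Theta$ misses the arc $\{e^{j\theta}:|\theta|<\pi/K\}$. Let $\kappa=\sec(\pi/(2K))$, and let $T_n$ be the Chebyshev polynomial. By the parity of $T_n$,
$$p(z)=z^{-n/2}\,T_n\Big(\kappa\,\frac{z^{1/2}+z^{-1/2}}2\Big)$$
is a polynomial of degree $n$ in $z^{-1}$. Factor $p^2-z^{-n}=q_1q_2$, with both factors of degree at most $n$ in $z^{-1}$, and set
$$M=\begin{bmatrix}p&q_1\\q_2&p\end{bmatrix}.$$
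The entries have degree at most $n$ and $\det M=z^{-n}$, so the McMillan degree is $n$.

The polynomial $\det(I-M\operatorname{diag}(d_1,d_2))$ is symmetric and affine in each $d_i$. By the Grace–Walsh–Szegő theorem [20], if it has a zero with both variables in a disk, it has one with $d_1=d_2$ in that disk. Therefore $\mu(M)=\rho(M)$.

At $z=e^{j\theta}$ the eigenvalues are $z^{-n/2}(T\pm\sqrt{T^2-1})$, where $T=T_n(\kappa\cos(\theta/2))$. Off the arc, $|T|\le1$ and both have modulus one. At $\theta=0$,
$$\log\rho(M)=n\operatorname{arccosh}\kappa=n\int_0^{\pi/(2K)}\sec s\,ds\ge\frac{\pi n}{2K}.\qquad∎$$

The same construction with $\kappa=1$ has $\mu\equiv1$. A deterministic adaptive sweep that sees only values of $\mu$ cannot distinguish this plant from the one built around its $K$ queries. It therefore needs $K\ge\pi n/(2\varepsilon)$ to bracket the peak within a factor $1+\varepsilon$.

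### D. The grid and the worst-case input

The net of Lemma 2 is built as follows. Step 2 spaces points evenly in the phase of the all-pass function associated with the poles. Steps 3 and 4 add points near abrupt changes of spacing, using the farthest-point ordering of [21]. The constants have not been optimized.

---

**Algorithm 1**

**Input:** The list $\mathcal A$ and $\delta\in(0,1]$.

**Output:** A $(\delta,\gamma_0)$-net $\Theta$.

1. Map $\mathbb T$ to $\mathbb R\cup\{\infty\}$ by $z\mapsto j(1-z)/(1+z)$. Write the image of $a_l$ as $\alpha_l\pm j\beta_l$, with $\beta_l>0$.
2. Put $\eta=10^{-4}\delta$. Choose a set $Y$ of $\lceil\pi n/\eta\rceil$ points that cuts $\mathbb R$ into intervals of equal mass for the measure
$$m=\sum_lm_l,\qquad dm_l=\frac{\beta_l\,dt}{(t-\alpha_l)^2+\beta_l^2}.$$
3. Order $Y$ so that each $y_i$, $i\ge2$, is a farthest point from $\{y_1,\dots,y_{i-1}\}$. Call its distance from this set $\ell_i$.
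4. Set $\Theta=Y\cup\{\infty\}\cup\{y_i+k\ell_i/100:\ i\ge2,\ k\in\mathbb Z,\ |k|\le2100\}$, and map it back to $\mathbb T$.

---

Now partition $M$ into an uncertainty channel and a performance channel, and let
$$T_\Delta=M_{22}+M_{21}\Delta(I-M_{11}\Delta)^{-1}M_{12}.$$
Let $\Gamma(r,S)$ be the supremum of $\|T_\Delta(z)\|$ over $z\in S$ and $\Delta\in\boldsymbol\Delta$ with $\|\Delta\|\le r$. Its value is $\infty$ if one of the inverses fails to exist. For stable $A$, $\Gamma(r,\mathbb T)$ is the worst-case $H_\infty$ norm at uncertainty level $r$.

**Corollary 8.** *Let $\boldsymbol\Delta$ have size $N$. Take the grid of Theorem 1(i) for size $N+1$, or the grid of Theorem 1(ii). Then*
$$\frac1{1+\varepsilon}\,\Gamma\Big(\frac1{1+\varepsilon},\mathbb T\Big)\le\Gamma(1,\Theta)\le\Gamma(1,\mathbb T).$$

*Proof.* Only the first inequality needs proof, and we may take a finite $\beta>\Gamma(1,\Theta)$. Put $H=M\operatorname{diag}(\Delta,E/\beta)$, where $\Delta\in\boldsymbol\Delta$ and $E$ are contractions and $E$ has rank at most one. We have
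$$\det(I-\lambda H)=\det(I-\lambda M_{11}\Delta)\det(I-\lambda T_{\lambda\Delta}E/\beta).$$
This is nonzero on $\Theta$ for $|\lambda|\le1$. By (4), the left side is nonzero on $\mathbb T$ for $\lambda=1/(1+\varepsilon)$. Taking $E=0$ shows that $T_{\lambda\Delta}$ exists. Varying $E$ then gives $\|T_{\lambda\Delta}\|<(1+\varepsilon)\beta$ on $\mathbb T$. ∎

When $\Gamma(1,\Theta)$ is finite, let $(\zeta,\Delta)$ attain it, and let $w_0$ be a leading right singular vector of $T_\Delta(\zeta)$. The sinusoid $w_k=\zeta^kw_0$ is then a nearly worst-case input in the sense of Corollary 8.

### E. Connection to the KYP lemma

In this subsection, $\boldsymbol\Delta\subset\mathbb C^{N\times N}$ is block diagonal, with square full blocks and repeated scalar blocks. Let $\mathcal C$ be its commutant, and let $\mathcal X$ be the set of positive definite elements of $\mathcal C$. The standard convex upper bound on $\mu$ is
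$$\nu(M)=\inf\{\beta>0:\ M^*XM\prec\beta^2X\text{ for some }X\in\mathcal X\}.$$
By separation, $\nu(M)\ge\beta>0$ holds exactly when there is a covariance matrix $W$ with
$$W\succeq0,\quad\operatorname{Tr}W=1,\quad\operatorname{Tr}\big(X(MWM^*-\beta^2W)\big)\ge0\ \text{ for all }X\in\mathcal X. \tag{10}$$

If one $X$ is used at all frequencies, the Kalman–Yakubovich–Popov (KYP) lemma reduces the scaled test to a single semidefinite program. The condition $\max_{\mathbb T}\nu(M)<1$ allows $X$ to depend on frequency. It is the exact test for robustness against arbitrarily slowly varying perturbations [22]. This peak can also be sampled.

**Corollary 9.** *There is a grid of $O(nN\varepsilon^{-1}\log2N)$ points, depending only on $\mathcal A$, $N$ and $\varepsilon$, for which (3) holds with $\nu$ in place of $\mu$.*

*Proof.* We use a finite dimensional form of the lifting theorem of [23]:
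$$\nu(M)=\max\big\{\rho\big((M\otimes I_N)\tilde\Delta\big):\ \|\tilde\Delta\|\le1,\ \tilde\Delta\text{ commutes with }\mathcal C\otimes I_N\big\}.$$
For completeness, here is its proof. Similarity by $X^{1/2}\otimes I$ shows that the right side is at most $\nu(M)$.

Conversely, take $W$ from (10) with $\beta=\nu(M)>0$. Vectorizing $W^{1/2}$ gives a unit vector $\xi$ with $\xi^*(Z\otimes I)\xi=\operatorname{Tr}(ZW)$ for all $Z$. By continuity, (10) applies to $X=Z^*Z$ with $Z\in\mathcal C$. Hence
$$(ZM\otimes I)\xi\mapsto\beta(Z\otimes I)\xi,\qquad Z\in\mathcal C,$$
is a well-defined contraction. Its domain reduces the $*$-algebra $\mathcal C\otimes I$. Its extension by zero is therefore an admissible $\tilde\Delta$, and $\tilde\Delta(M\otimes I)\xi=\beta\xi$.

Now apply Theorem 1(i) to $M\otimes I_N$, which has order $nN$, with a structure of size at most $N^2$. ∎

Thus a number of fixed-frequency convex problems polynomial in $n$, $N$ and $1/\varepsilon$ is enough. The nominal problem can be solved with polynomial dependence on $\log(1/\varepsilon)$. Unless $\mathrm P=\mathrm{NP}$, no algorithm achieves this for the peak of $\nu$.

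**Theorem 10.** *Deciding whether $\max_{\mathbb T}\nu(M)\ge1$ is NP-hard, even when $n=2$, $A=0$, the matrices $B,C,D$ are real and rational, and all blocks are full.*

*More precisely, an instance of SUBSET SUM can be converted in polynomial time into such a system and a rational $\eta>0$ with the following property. If the instance is solvable, then $\max_{\mathbb T}\mu=\max_{\mathbb T}\nu=1$. Otherwise, $\max_{\mathbb T}\nu^2<1-\eta$.*

The proof is in Appendix C. For the plants constructed there, a linear program decides whether $\mu<1$ at any one frequency. The difficulty lies entirely in finding the frequency.

## III. Bounded frequency robust analysis

Low, middle and high frequency specifications [2], [24] restrict $z$ to a closed arc $J\subsetneq\mathbb T$. The error should then be relative to the peak on $J$, however large $\mu$ is elsewhere.

**Proposition 11.** *Suppose that $A$ has no eigenvalue on $J$. Then Theorem 1 and Corollaries 8 and 9 hold with $\mathbb T$ replaced by $J$, with $\Theta\subset J$, and with $2n$ in place of $n$ in the bounds on $|\Theta|$.*

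*Proof.* The case of a single point is trivial. Otherwise, let $\psi$ be the map $(z+z^{-1})/2$ followed by a Möbius transformation taking $[-1,1]$ onto $J$. Then $\psi$ has degree two and $\psi(\mathbb T)=J$.

The list $\mathcal A'=\psi^{-1}(\mathcal A)$, counted with multiplicity, has $2n$ points and avoids $\mathbb T$. Moreover, $(M\Delta)\circ\psi\in\mathcal R(\mathcal A')$. Take a grid $\Theta'$ satisfying (4) for $\mathcal A'$, and set $\Theta=\psi(\Theta')$. This gives (4) on $J$ for every $M\Delta$, and the three statements follow as before. ∎

Several bands are handled by taking the union of their grids. Continuous time systems are covered by the Cayley transform.

## IV. Conclusion

For complex structured uncertainty, a nearly worst-case frequency can always be found on a list computed from the nominal poles. For fixed $N\ge2$, the worst-case length of this list is of exact order $n/\varepsilon$. A list of length polynomial in $n$ and $1/\varepsilon$ serves all sizes. Finding the exact peak is NP-hard even for the convex upper bound.

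We do not know whether the logarithmic factors in Theorem 1, or the factor $N$ in Corollary 9, can be removed. The numerical constants are large and would need improvement for routine use.

## Appendix

### A. Proof of Lemma 2

Green functions are conformally invariant, so we work in the coordinates of Algorithm 1. Write $a_l=\alpha_l+j\beta_l$. Then $g(\bar z)=g(z)$, and for $\operatorname{Im}z\ge0$,
$$g(z)=\sum_l\frac12\log\Big(1+\frac{4\beta_l\operatorname{Im}z}{|z-a_l|^2}\Big)\le\sum_l\frac{2\beta_l\operatorname{Im}z}{|z-a_l|^2}. \tag{11}$$
The total mass of $m$ is $\pi n$, so every interval missing $Y$ has mass at most $\eta$. Clearly $|Y|\ge2$ and $|\Theta|\le c_1n/\delta$.

*Step 1: regions where $g$ is small.* Consider the two pairs
$$S=\{|z|\le\tfrac12\},\ \ I=(-1,1);\qquad S=\{\tfrac12\le|z|\le2\},\ \ I=\{t\in\mathbb R:\tfrac14<|t|<4\},$$
and their images under real translations and dilations. We claim that if $I$ misses $Y$, then $g\le\delta$ on $S$.

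By invariance it suffices to treat the displayed pairs. We have $m(I)\le2\eta$. Since $I\supset(\frac12,1)$,
$$m_l(I)\ge\frac{\beta_l}{2(1+|a_l|)^2}. \tag{12}$$
Suppose that some $a_l$ is within $1/8$ of $S$. If $\beta_l\ge1/16$, then (12) gives $m_l(I)>1/400$. If $\beta_l<1/16$, then $I$ contains the open interval of radius $1/16$ about $\alpha_l$, so $m_l(I)\ge\pi/2$. Both contradict $m(I)\le2\eta$.

Hence, for $z\in S$, we have $|z-a_l|\ge1/8$ and $1+|a_l|\le3+|z-a_l|\le25|z-a_l|$. Now (11) and (12) give $g\le5000\,m(I)\le\delta$ on $S$.

*Step 2: the added points.* Let $y,y'\in Y$ be at distance $d>0$. We claim that every real point within $4d$ of $y$ is within $d/100$ of $\Theta$.

Put $\ell_1=\infty$, and note that $\ell_i$ is nonincreasing. Let $i_0$ be the last index with $\ell_{i_0}\ge d/4$. Each of $y,y'$ is within $d/4$ of one of $y_1,\dots,y_{i_0}$, and these two representatives are distinct. The later one, $y_i$, satisfies
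$$i\ge2,\qquad d/4\le\ell_i\le3d/2,\qquad|y_i-y|\le5d/4.$$
A real point within $4d$ of $y$ is therefore within $21\ell_i$ of $y_i$. It is thus within $\ell_i/200\le d/100$ of $\Theta$.

*Step 3: the net property.* Let $t\in\mathbb R\setminus\Theta$, let $y$ be a nearest point of $Y$, and put $s=|t-y|$. Among the distances from $y$ to points of $Y$, let $r\ge0$ be the largest that is at most $s$. Let $R$ be the smallest that exceeds $s$, with $R=\infty$ if there is none.

Suppose first that $r\ge s/4$ or $R\le4s$. Step 2 applies with some $d\in[s/4,4s]$, and gives $\zeta\in\Theta$ with $|t-\zeta|\le s/25$. Take $\Omega=\{|z-t|<s/2\}$. Step 1 gives $g\le\delta$ on $\overline\Omega$, and $G_\Omega(t,\zeta)\ge\log12.5>1$.

Otherwise $4r<s<R/4$. Take
$$\Omega=\{2r<|z-y|<R/2\},$$
adding the point $y$ if $r=0$ and the point $\infty$ if $R=\infty$. These two cases cannot occur together, because $|Y|\ge2$.

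For every finite positive $\sigma\in[4r,R/4]$, Step 1 applies to the closure of the annulus $\Omega_\sigma=\{\sigma/2<|z-y|<2\sigma\}$. Also $g(y)=g(\infty)=0$. Hence $g\le\delta$ on $\overline\Omega$.

Let $\sigma$ be either of $4r$ and $R/4$, provided it is finite and positive. Step 2 gives $\zeta_\sigma\in\Theta$ within $\sigma/25$ of $y+\sigma$. By domain monotonicity, scaling and compactness,
$$G_\Omega(z,\zeta_\sigma)\ge G_{\Omega_\sigma}(z,\zeta_\sigma)\ge c_5\qquad\text{on }|z-y|=\sigma.$$
These one or two circles bound a subdomain of $\Omega$ containing $t$. The sum of the corresponding functions $G_\Omega(\cdot,\zeta_\sigma)$ is superharmonic, so it is at least $c_5$ at $t$. Thus (5) holds with $\gamma_0=\min(1,c_5/2)$. ∎

### B. Proof of Lemma 5

Write $\mathbb D(\lambda,r)$ for the open disk with center $\lambda$ and radius $r$. For a subharmonic function $v$ with Riesz measure $\sigma$, let
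$$T(\lambda,r)=\frac1{2\pi}\int_0^{2\pi}v(\lambda+re^{j\phi})\,d\phi-v(\lambda)=\int\log^+\frac r{|\xi-\lambda|}\,d\sigma(\xi). \tag{13}$$

**Lemma 12.** *Let $v$ be continuous and subharmonic, and let $h_1,\dots,h_{6n+1}\le v$ be harmonic, near the closed unit disk. Suppose that at each point, $v-h_i\le1$ for all but at most $n$ indices. Then $T(0,r)\le c_6/(1-r)$ for $0<r<1$.*

*Proof.* We first record a compactness fact. For each $\theta>0$ there is $K_\theta$ with the following property. If $h$ is harmonic on $\mathbb D(0,2)$ and $|h|\le1$ on at least half the area of $\mathbb D(0,1)$, then
$$\sup_{\mathbb D(0,1)}|h|\le K_\theta+\theta\sup_{\mathbb D(0,2)}|h|. \tag{14}$$
Otherwise, take counterexamples for $K_\theta=1,2,\dots$ and divide each by its supremum on $\mathbb D(0,2)$. A subsequence converges locally uniformly to a nonzero harmonic function that vanishes on a set of positive area. This is impossible.

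Call $i$ *good* at a point if $v-h_i\le1$ there. Fix $\mathbb D(\lambda,r)$ inside the unit disk, and write $T=T(\lambda,r)$. At most $4n$ indices fail to be good on more than a quarter of the area of $\mathbb D(\lambda,r/4)$. Discard these, and also those that are not good at $\lambda$. A set $I$ of at least $n+1$ indices remains.

For $i\in I$, the function $v-h_i$ is nonnegative and subharmonic, with mean at most $T+1$ on $\partial\mathbb D(\lambda,r)$. It is therefore at most $3(T+1)$ on $\mathbb D(\lambda,r/2)$. For $i,k\in I$, it follows that $|h_i-h_k|\le3(T+1)$ on that disk. Also $|h_i-h_k|\le1$ on at least half of $\mathbb D(\lambda,r/4)$. So (14), rescaled, applies to $h_i-h_k$.

Every point has a good index in $I$. For a fixed $k\in I$ we obtain
$$0\le v-h_k\le1+K_\theta+3\theta(T+1)\quad\text{on }\mathbb D(\lambda,r/4).$$
Hence, with $K'_\theta$ depending only on $\theta$,
$$T(\lambda,r/4)\le K'_\theta+3\theta\,T(\lambda,r). \tag{15}$$

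Let $Q$ be the supremum of $\sigma(\mathbb D(\lambda,(1-|\lambda|)/64))$ over $|\lambda|<1$. It is finite. Fix $\lambda$, and put $r=(1-|\lambda|)/4$. The disk $\mathbb D(\lambda,2r)$ is covered by a bounded number of the disks defining $Q$. By (13), the area average of $T(\lambda',r)$ over $\lambda'\in\mathbb D(\lambda,r/16)$ is at most
$$128\,\sigma(\mathbb D(\lambda,2r))\le c_7Q.$$
Choose such a $\lambda'$ with $T(\lambda',r)\le c_7Q$. Since $\mathbb D(\lambda,r/16)\subset\mathbb D(\lambda',r/8)$,
$$\sigma(\mathbb D(\lambda,r/16))\log2\le T(\lambda',r/4)\le K'_\theta+3\theta c_7Q.$$
Take the supremum over $\lambda$, and fix a sufficiently small absolute $\theta\le1/6$. This gives $Q\le c_8$.

The annulus $2^{-k-1}<1-|\lambda|\le2^{-k}$ is covered by $O(2^k)$ of the disks defining $Q$. Hence $\sigma(\mathbb D(0,r))\le c_9/(1-r)$ for $0<r<1$. Finally, (13) and (15) give
$$T(0,r)\le T(0,r/4)+\sigma(\mathbb D(0,r))\log4\le K'_\theta+\tfrac12T(0,r)+\frac{c_9\log4}{1-r}.\qquad∎$$

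*Proof of Lemma 5.* For each $l$, choose a Möbius coordinate that preserves $\mathbb T$ and places $a_l$ at $0$. Put into $\Theta_0$ the $(6n+1)$-th roots of unity $\zeta_i$ in this coordinate.

Fix one such coordinate. Write $f(z,\lambda)=p(z,\lambda)/a(z)$, where the zeros of the polynomial $a$ are the finite points of $\mathcal A$. Then $p$ has degree at most $n$ in $z$, and $p(z,0)=a(z)$. Put
$$v(\lambda)=\log\max_{z\in\mathbb T}|p(z,\lambda)|,\qquad h_i(\lambda)=\log|p(\zeta_i,\lambda)|.$$
Since $\rho(H(\zeta_i))<1$, each $h_i$ is harmonic near the closed unit disk. There $v\ge h_i$ is continuous and subharmonic.

The nodes are at least $4/(6n+1)$ apart. Lagrange interpolation at any $n+1$ of them shows that one of the corresponding $h_i$ is at least $v-P$, where
$$P=\log(n+1)+n\log(3n+1).$$
Lemma 12 therefore applies to $v/P$ and $h_i/P$. For $v$ itself it gives $T(0,e^x)\le2c_6P/|x|$ when $-1\le x<0$.

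Choose $r\in[\frac14,\frac12]$ at distance at least $1/(8n)$ from the modulus of every zero of $a$. For such a zero $a_k$, and for $|z|=r$ and $|\zeta|=1$,
$$|\zeta-a_k|\le2+|z-a_k|\le17n|z-a_k|.$$
Thus $\log|a(z)|\ge v(0)-n\log17n$ on $|z|=r$. Also $\log|p(z,\lambda)|\le v(\lambda)$ there. By (6),
$$U_x(z)\le T(0,e^x)+n\log17n\le c_2n^2/|x|\qquad\text{on }|z|=r.$$

We have now enclosed each pole in a disk whose closure misses $\mathbb T$ and on whose boundary this bound holds. Outside the union of these disks, $U_x$ is subharmonic. The maximum principle gives the same bound on $\mathbb T$. ∎

### C. Proof of Theorem 10

Given positive integers $s_0,\dots,s_k$, SUBSET SUM asks whether $\sum_{l=1}^ks_lb_l=s_0$ for some $b\in\{0,1\}^k$. Let $S=\sum_{l\ge1}s_l$. Below, "poly" denotes a fixed polynomial in the bit length of the instance, possibly different at each occurrence.

*Step 1: a polytope that touches a parabola.* Let $\mathcal P$ be the polytope with variables $b_l,p_l,x_l,y_l\in[0,1]$ and constraints
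$$x_k=y_k=0,\qquad\sum_{l=1}^ks_lb_l=s_0,$$
$$4x_{l-1}=x_l+3b_l,\qquad16y_{l-1}=y_l+6p_l+9b_l,\qquad p_l\ge x_l+b_l-1\qquad(1\le l\le k).$$
The quantity $p_l-x_lb_l$ is at least both $-x_lb_l$ and $-(1-x_l)(1-b_l)$. Averaging these bounds with weights $1-b_l$ and $b_l$ gives $p_l-x_lb_l\ge-b_l(1-b_l)$. Since
$$16(y_{l-1}-x_{l-1}^2)=(y_l-x_l^2)+6(p_l-x_lb_l)+9b_l(1-b_l),$$
every point of $\mathcal P$ satisfies
$$y_0-x_0^2\ge3\sum_l16^{-l}b_l(1-b_l). \tag{16}$$

A binary solution $b$, with $p_l=x_lb_l$, gives a point of $\mathcal P$ with $y_0=x_0^2$. If there is no binary solution, rounding shows that each point of $\mathcal P$ has some $b_l$ at distance at least $1/S$ from $\{0,1\}$. In that case
$$y_0-x_0^2\ge16^{-k}/S\quad\text{on }\mathcal P. \tag{17}$$

*Step 2: a matrix with one parameter.* Introduce slack variables, and homogenize with a variable $h$. This gives a cone $\mathcal K=\{w\in\mathbb R^R:w\ge0,\ E_0w=0\}$ with $E_0$ integral. Its slice $h=1$ is $\mathcal P$, and on $\mathcal K$ every coordinate is at most $2h$.

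For $\chi\in[0,1]$, append to $E_0$ the two rows representing $\chi h-x_0$ and $\chi x_0-y_0$. Then append the negative of the sum of all rows. Finally, append zero rows until the number $F$ of rows is a power of $4$. Call the result $E(\chi)$.

The equation $E(\chi)w=0$ has a nonzero solution $w\ge0$ exactly when $\mathcal P$ contains a point with $x_0=\chi$ and $y_0=\chi^2$. Only two columns of $E(\chi)$ depend on $\chi$.

Let $\kappa$ be the largest negative power of $4$ with $\kappa(1+\max_{i,r}|E(0)_{ir}|)\le1/F$, and put
$$\pi_{ir}(\chi)=1/F+\kappa E(\chi)_{ir}.$$
Each column of $\pi$ sums to one. Each entry is $\kappa$ times a nonnegative integer, plus possibly $\kappa\chi$ or $\kappa(1-\chi)$.

*Step 3: the plant.* For $z=e^{j\theta}$, set $\chi=\cos^2(\theta/2)$. Then
$$\chi=|(1+z^{-1})/2|^2,\qquad1-\chi=|(1-z^{-1})/2|^2.$$
A nonnegative integer with $q$ bits is a sum of at most $2q$ powers of $4$. We can therefore write $\pi_{ir}(\chi)=\|u_{ir}(z)\|^2$ with vectors $u_{ir}(z)\in\mathbb C^d$, where $d\le\mathrm{poly}$. These vectors have rational coefficients and are affine in $z^{-1}$. They are constant except for two values of $r$.

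In $\mathbb C^F\otimes\mathbb C^R\otimes\mathbb C^d$, define
$$u_r(z)=\sum_ie_i\otimes e_r\otimes u_{ir}(z),\qquad v_r=F^{-1/2}\sum_ie_i\otimes e_r\otimes e_1,\qquad M(z)=\sum_ru_r(z)v_r^*.$$
Then $M$ has a real rational realization with $n=2$ and $A=0$. On $\mathbb T$ both families $\{u_r\}$ and $\{v_r\}$ are orthonormal, so $\|M\|=1$.

Let $P_i$ be the orthogonal projection onto $e_i\otimes\mathbb C^R\otimes\mathbb C^d$. Take one full uncertainty block on the range of each $P_i$. Then $\mu\le\nu\le1$ on $\mathbb T$.

*Step 4: solvable instances.* Take $\chi$ and a nonzero $w\ge0$ with $E(\chi)w=0$. Put $\xi=\sum_r\sqrt{w_r}\,v_r$. For every $i$,
$$\|P_iM\xi\|^2-\|P_i\xi\|^2=\kappa(E(\chi)w)_i=0.$$
A block diagonal unitary matrix therefore maps $M\xi$ to $\xi$. Hence $\mu=\nu=1$ at this frequency.

*Step 5: unsolvable instances.* Suppose that $\nu(M(z))^2\ge1-\eta$ for some $z\in\mathbb T$ and $0\le\eta\le1/2$. By (10), there is $W\succeq0$ of trace one with
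$$\sum_r\pi_{ir}w_r=\operatorname{Tr}(P_iMWM^*)\ge(1-\eta)\operatorname{Tr}(P_iW),\qquad w_r:=v_r^*Wv_r.$$
Let $\Pi=\sum_rv_rv_r^*$. Summing over $i$ gives $\operatorname{Tr}(\Pi W)=\sum_rw_r\ge1-\eta$. So $(I-\Pi)W^{1/2}$ has Frobenius norm at most $\sqrt\eta$.

The squared Frobenius norms of $P_iW^{1/2}$ and $P_i\Pi W^{1/2}$ are $\operatorname{Tr}(P_iW)$ and $\sum_rw_r/F$. Both are at most one, so they differ by at most $2\sqrt\eta$. It follows that $\kappa(E(\chi)w)_i\ge-3\sqrt\eta$ for every $i$. These numbers sum to zero, so
$$\|E(\chi)w\|_\infty\le3F\sqrt\eta/\kappa. \tag{18}$$

We now use Hoffman's error bound for integral matrices [25, Thm. 10.5]. It states that for $w\ge0$ there is $w'\in\mathcal K$ with $\|w-w'\|_\infty\le2^{\mathrm{poly}}\|E_0w\|_\infty$.

For sufficiently small $\eta\le2^{-\mathrm{poly}}$, the coordinates of $w'$ sum to at least $1/2$. Its coordinate $h$ is then at least $1/(4R)$. Dividing by $h$ and using (18) gives a point of $\mathcal P$ with
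$$|x_0-\chi|+|y_0-\chi x_0|\le2^{\mathrm{poly}}\sqrt\eta.$$
Thus $y_0-x_0^2\le2^{\mathrm{poly}}\sqrt\eta$. For a suitable $\eta=2^{-\mathrm{poly}}$, this contradicts (17). ∎

**Remark 2.** Step 4, together with (18) at $\eta=0$, shows that $\mu=1$ and $\nu=1$ are each equivalent to the existence of a nonzero $w\ge0$ with $E(\chi)w=0$. If the subset sum equation is omitted, (16) shows that this happens for exactly $2^k$ values of $\chi$. A second order plant, with an uncertainty of size polynomial in $k$, can therefore have exactly $2^k$ worst-case frequencies in $[0,\pi]$.
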